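# Combinatorial Multi-Access Coded Caching with Private Caches: When the Two Coding Gains Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network of Singh, Mahesh and Rajan, each user has a private cache and reads a distinct $r$-subset of $\Lambda$ access caches. Suppose the access caches together hold $t_a$ copies of the library and the private caches hold $t_p$. Used alone, they give coding gains $g_a=\binom{t_a+r}{r}$ and $g_p=t_p+1$. We determine the best gain that they give together under uncoded placement, for integer $t_a,t_p$ and at least as many files as users. The characterization is tight within a factor $C^{\min\{t_a,r\}}$ for an absolute constant $C$. For fixed $t_a$, it is therefore tight up to a constant for every number of caches, access degree and private cache size. In that case the two gains multiply, apart from a loss polylogarithmic in $g_p$ whose order we determine. The scheme passes multicast messages through a locally decodable array code. We also show that, for fixed $t_a$ and sufficiently many access caches, one-shot XOR delivery has gain only $O(g_a+g_p)$.

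## I. Introduction

Coded caching lets a server exploit content stored in advance to serve several different requests with one transmission. In the scheme of Maddah-Ali and Niesen (MAN) [1], every bit is stored by $t_p$ users and each transmission serves $g_p=t_p+1$ of them. This gain is optimal under uncoded placement when there are at least as many files as users [2], [3].

Shared caches are a second source of gain. Suppose there is one user for each $r$-subset of $\Lambda$ access caches, and every bit is stored in $t_a$ of these caches. Then the gain $g_a=\binom{t_a+r}{r}$ is achievable [4], and it is optimal in the same sense [5].

Singh, Mahesh and Rajan [6] combined both kinds of cache in the combinatorial multi-access plus private (CMAP) network, and gave a scheme for $t_p=1$. In [7], they treated general $t_p$ in the *intersection class* $\Lambda<t_a+r+r/t_p$, where any $t_p+1$ users missing the same subfile have an access cache in common. If they have $i$ caches in common, a transmission of that scheme serves $(t_p+1)\binom{t_a+i}{t_a}$ users.

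This product suggests the central question about the model: do the two gains multiply in general? The intersection class is narrow, since it requires $r>(\Lambda-t_a)t_p/(t_p+1)$. Far outside it, the users served by one private-cache multicast typically share no access cache, and the construction of [7] does not apply.

We answer the question under uncoded placement, for integer $t_a,t_p$ and at least as many files as users, within a factor $C^{\min\{t_a,r\}}$. For example, for fixed $t_a\ge1$ and $t_a\le r\le(\Lambda-t_a)/2$, the optimal gain is

$$
\Theta\!\left(\max\left\{g_p,\ \frac{g_a\,g_p}{(1+\ln g_p)^{t_a}}\right\}\right).
$$

So a common access cache is not needed for the gains to nearly multiply, but a logarithmic price must be paid. To our knowledge, the order of the optimal rate, uniformly in $r$ and $t_p$, was not known even for $t_a=1$.

The scheme uses the delivery of [4], [5] to create a virtual link for every set of access caches. A user hears the links indexed by the subsets of its own set. The MAN multicast messages are then coded across these links, so that different users recover the same message from different links.

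Coding across multicast messages was used for combination networks by Wan et al. [8]. Braverman and He [9] used locally decodable codes [10] to obtain multicast network coding gains. Our inner code is a PIR array code in the sense of [11]. It is built with the derivative techniques of [12]–[16], and we claim no priority for it. The converse uses the acyclic index coding argument of [2], [3], [5].

*Organization of the paper:* Section II gives the model and three cited facts. Section III states the results and Section IV proves them. Section V compares them with earlier bounds, and Section VI concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$. The field with $k$ elements is $\mathbb F_k$, and $\oplus$ is bitwise XOR. For a vector $\mathbf i$ of non-negative integers, $|\mathbf i|$ is the sum of its entries. We use $(n/j)^j\le\binom nj\le(en/j)^j$ without comment.

## II. System Model and Preliminaries

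### A. System Model

A server holds $N$ files $W_1,\dots,W_N$ of $B$ bits each. There are $\Lambda$ access caches of size $M_a$ files, and $K=\binom\Lambda r$ users, indexed by the $r$-subsets $U\subseteq[\Lambda]$. User $U$ reads the access caches in $U$ and a private cache of size $M_p$ files.

1. *Placement Phase:* Each cache stores a subset of the library bits, chosen before the demands are known. A bit is *available* to a user if it lies in a cache that the user reads.
2. *Delivery Phase:* User $U$ requests $W_{d_U}$, and the demands are made public. The server broadcasts at most $RB$ bits, which may be any function of the library and the demands. Every user must recover its file from the broadcast and its available bits.

Let $R^*_{UC}$ be the infimum of the worst-case rate $R$ over all such schemes and all file sizes. Put

$$
t_a=\frac{\Lambda M_a}{N},\quad t_p=\frac{KM_p}{N},\quad K_0=\binom{\Lambda-t_a}{r},\quad g_a=\binom{t_a+r}{r},\quad g_p=t_p+1 .
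$$

Throughout the paper we assume

$$
N\ge K,\qquad t_a,t_p\in\mathbb Z,\qquad 1\le t_a<\Lambda-r,\qquad 0\le t_p<K_0. \tag{1}
$$

The other integer memory points are already understood for $N\ge K$. The rate is zero if $t_p\ge K_0$. The case $t_a=0$ is covered by [2], [3], and the case $(t_a,t_p)=(\Lambda-r,0)$ by [5].

Under the placement of [6], [7], sending every missing bit uncoded has rate $K_0-t_p$. We measure gains against this value.

**Definition 1.** The *coding gain* of a scheme of rate $R$ is $(K_0-t_p)/R$. The optimal coding gain is $g^*=(K_0-t_p)/R^*_{UC}$.

**Definition 2.** A delivery is *one-shot* if the following holds whenever the demands are distinct. Each transmitted bit is an XOR of library bits, and each bit that a user needs appears in some XOR whose other terms are all available to that user.

The schemes of [1], [4], [6] and [7] are one-shot.

### B. Some Known Results

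The Hasse derivatives of $P\in\mathbb F_k[X_1,\dots,X_m]$ are defined by $P(X+Y)=\sum_{\mathbf i}P^{(\mathbf i)}(X)Y^{\mathbf i}$. The *order* of $P^{(\mathbf i)}$ is $|\mathbf i|$. If $P$ is homogeneous of degree $D$, then $P^{(\mathbf i)}$ is zero or homogeneous of degree $D-|\mathbf i|$.

**Fact 1** ([16]). We have $(P^{(\mathbf i)})^{(\mathbf j)}=\prod_l\binom{i_l+j_l}{i_l}\,P^{(\mathbf i+\mathbf j)}$. Moreover, if $\deg P<ku$ and all derivatives of $P$ of order less than $u$ vanish at every point of $\mathbb F_k^m$, then $P=0$.

**Fact 2** ([17]). If $X$ is a binomial random variable whose mean is at most an integer $r$, then $\Pr(X\le r)\ge1/2$.

**Fact 3** (Bollobás [18]). Suppose $|A_i|\le p$ and $|B_i|\le q$ for all $i\in[n]$, and $A_i\cap B_j=\emptyset$ exactly when $i=j$. Then $n\le\binom{p+q}{p}$.

## III. Main Results

The optimal gain is governed by the parameter $\kappa$, where

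$$
\lambda=\ln\frac{\Lambda-t_a}{\Lambda-t_a-r},\qquad \kappa=\frac{\ln g_p}{1+\lambda}.
$$

For $t_p\ge1$, the intersection class of [7] is exactly the set of systems with $\ln g_p<\lambda$. In particular, $\kappa<1$ in that class.

**Theorem 1.** There is an absolute constant $C$ such that every CMAP system satisfying (1) has

$$
C^{-\min\{t_a,r\}}\,\Gamma\ \le\ g^*\ \le\ C^{\min\{t_a,r\}}\,\Gamma,
$$

where

$$
\Gamma=\begin{cases}\max\left\{g_p,\ \dfrac{g_a\,g_p}{(1+\kappa/t_a)^{t_a}}\right\},& t_a\le r,\\[3mm] \max\{g_p,\ g_a\},& t_a>r.\end{cases}
$$

*Proof:* See Section IV-C. ∎

**Corollary 1.** Fix $t_a$ and consider a sequence of systems satisfying (1) with $r\to\infty$. Then $g^*=\Theta(g_ag_p)$ if and only if $\kappa$ is bounded.

*Proof:* For $r\ge t_a$ we have $\Gamma/(g_ag_p)=\max\{1/g_a,(1+\kappa/t_a)^{-t_a}\}$, and $g_a\to\infty$. ∎

**Remark 1.** In the setting of Corollary 1, the gains multiply up to a constant exactly when $g_p\le(e^{1+\lambda})^{O(1)}$. This is a polynomial enlargement of the intersection class $g_p<e^\lambda$.

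Theorem 1 follows from two explicit bounds. Define

$$
R_0=\frac{K_0-t_p}{g_p},\qquad \ell=t_a+\ln g_p,\qquad \mu=\min\left\{1,\ \frac{t_a+\ell/\lambda}{\Lambda}\right\}.
$$

**Theorem 2** (Achievability). Under (1),

$$
R^*_{UC}\le\min\left\{R_0,\ \ \frac{K_0-t_p}{g_a},\ \ (16e^7\mu)^{t_a}R_0\right\}.
$$

All three bounds are obtained with the placement of [6], [7] and linear delivery.

*Proof:* See Section IV-A. ∎

**Theorem 3** (Lower Bound). Under (1),

$$
R^*_{UC}\ge\left(\frac{\mu}{640e}\right)^{t_a}R_0. \tag{2}
$$

If in addition $t_a>r$, then

$$
R^*_{UC}\ge(256e)^{-r}\,\frac{K_0-t_p}{\max\{g_a,g_p\}}. \tag{3}
$$

*Proof:* See Section IV-B. ∎

The last result shows that one-shot schemes cannot attain Theorem 1 in general.

**Theorem 4.** Assume (1) and $\Lambda\ge6(t_a+1)g_pr^2$. Then every scheme with uncoded placement and one-shot delivery has coding gain at most $8(t_a+1)^2(g_a+g_p)$.

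*Proof:* See Section IV-D. ∎

## IV. Achievability Scheme and Lower Bound

In this section we write $t$ for $t_a$.

### A. Achievability Scheme

We first give the two components of the scheme and an example.

Each file is split into equal subfiles $W_{n,S}$, one for each $t$-subset $S\subseteq[\Lambda]$, and $W_{n,S}$ is stored in the access caches in $S$. Let $\mathcal U_S$ be the set of the $K_0$ users disjoint from $S$.

**Lemma 1** (Virtual links). For each $S$ and each $J\subseteq[\Lambda]\setminus S$, let $Y_{S,J}$ be a string computed from the demands and the subfiles $W_{1,S},\dots,W_{N,S}$. Suppose that its length $|Y_{S,J}|$ depends only on $|J|$. Then there is a broadcast of length

$$
\sum_{S,J}\frac{|Y_{S,J}|}{\binom{t+|J|}{t}}
$$

from which every $U\in\mathcal U_S$ obtains $Y_{S,J}$ for all $J\subseteq U$.

*Proof:* For every $E\subseteq[\Lambda]$ with $|E|\ge t$, send $\bigoplus_{S\subseteq E,\,|S|=t}Y_{S,E\setminus S}$. This has the stated length.

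Let $U\in\mathcal U_S$ and $J\subseteq U$, and take $E=S\cup J$. Every $t$-subset $S'\ne S$ of $E$ meets $J$, and hence meets $U$. So $U$ reads all subfiles indexed by $S'$, and can compute and cancel $Y_{S',E\setminus S'}$. ∎

Links with large $J$ are cheap, but few users hear them. Coding across links lets several users share a message without sharing a link.

**Example 1.** Let $\Lambda=5$, $r=2$ and $S=\{5\}$, and use symbols in $\mathbb F_3$ for this example only. Suppose users $12$ and $34$ want $x$, users $13$ and $24$ want $y$, and users $14$ and $23$ want $z$. The two users of a pair have no access cache in common, so uncoded use of the links with $|J|=1$ takes six symbols. Four suffice:

$$
Y_{5,1}=x+y+z,\quad Y_{5,2}=x-y-z,\quad Y_{5,3}=-x+y-z,\quad Y_{5,4}=-x-y+z .
$$

Each user adds its two links and obtains $\pm2$ times the symbol it wants.

We need a code that does this for large groups at small overhead. An *array code* maps information symbols to nodes, each of which stores several symbols. A *recovery set* of an information symbol is a set of nodes whose contents determine that symbol.

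**Lemma 2.** Let $k\ge2$ be a power of two and let $m\ge2$. There is an $\mathbb F_k$-linear array code with $\nu$ information symbols and $2^m$ nodes of $\alpha$ symbols each, such that:

1. $2^m\alpha/\nu\le2e^{2m/k}$;
2. every information symbol has at least $2^m/k$ pairwise disjoint recovery sets, each of size at most $k$.

*Proof:* Put $D=2km-1$ and $s=(k+1)m$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $D$ in $m$ variables over $\mathbb F_k$. Its dimension is $\nu=\binom{D+m-1}{m-1}$.

*Information symbols.* By Fact 1 with $u=2m$, the functionals

$$
P\mapsto P^{(\mathbf i)}(w),\qquad w\in\mathbb F_k^m,\quad |\mathbf i|<2m,
$$

span the dual of $\mathcal P$. Choose a basis among them. An information vector is represented by the unique $P\in\mathcal P$ on which these $\nu$ functionals take the given values.

*Nodes.* The nodes are the points $x\in\mathbb F_2^m$. We arrange that node $x$ determines all derivatives of $P$ at $x$ of order less than $s$. At $x=0$ these derivatives vanish, because $s\le D$, and the node stores zeros.

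For $x\ne0$, relabel the coordinates so that $x_1=1$, and write

$$
P=\sum_{\mathbf j}c_{\mathbf j}\,X_1^{D-|\mathbf j|}\prod_{l=2}^m(X_l-x_lX_1)^{j_l}.
$$

The terms with $|\mathbf j|\ge s$ vanish to order at least $s$ at $x$. It therefore suffices to store the $\alpha=\binom{s+m-2}{m-1}$ coefficients with $|\mathbf j|<s$. Property 1 follows from

$$
\frac{2^m\alpha}{\nu}=2^m\prod_{l=0}^{m-2}\frac{s+l}{D+1+l}\le2^m\left(\frac{k+2}{2k}\right)^{m-1}\le2e^{2m/k}.
$$

*Recovery.* Fix an information symbol $G(w)$, where $G=P^{(\mathbf i)}$. Define a polynomial curve $\gamma=(\gamma_1,\dots,\gamma_m)$ by

$$
\gamma_l(Z)=(w_l^2Z)+(w_l^2Z)^2+(w_l^2Z)^4+\dots+(w_l^2Z)^{k/2}.
$$

The coefficient of $Z^{k/2}$ in $\gamma_l$ is $w_l^k=w_l$. For $z\in\mathbb F_k$, the value $\gamma_l(z)$ is the trace of $w_l^2z$ to $\mathbb F_2$. Hence $H=\gamma(\mathbb F_k)$ is an $\mathbb F_2$-subspace of $\mathbb F_2^m$ with at most $k$ elements. We show that every coset $y+H$ is a recovery set, which gives property 2.

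Let $f(Z)=G(y+\gamma(Z))$. Its degree is at most $(D-|\mathbf i|)k/2$. Since $G$ is homogeneous, the coefficient of $Z^{(D-|\mathbf i|)k/2}$ in $f$ is $G(w)$. For $z\in\mathbb F_k$ and $x=y+\gamma(z)$,

$$
f(Z)=\sum_{\mathbf j}G^{(\mathbf j)}(x)\,(\gamma(Z)-\gamma(z))^{\mathbf j}.
$$

By Fact 1, node $x$ determines $G^{(\mathbf j)}(x)$ for $|\mathbf j|<s-|\mathbf i|$. It therefore determines $f$ modulo $(Z-z)^{s-|\mathbf i|}$.

By the Chinese remainder theorem, the nodes of $y+H$ determine $f$ modulo a polynomial of degree $k(s-|\mathbf i|)$. This exceeds $(D-|\mathbf i|)k/2$, because $D+|\mathbf i|<2s$. So these nodes determine $f$, and with it $G(w)$. ∎

We now describe the scheme.

*Placement Phase:* We use the placement of [6], [7]. Each $W_{n,S}$ is split into equal mini-subfiles $W_{n,S,\mathcal T}$, one for each $t_p$-subset $\mathcal T\subseteq\mathcal U_S$. The users in $\mathcal T$ store $W_{n,S,\mathcal T}$ privately.

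An access cache holds the fraction $t/\Lambda$ of the library. Since

$$
\binom{\Lambda-r}{t}\Big/\binom\Lambda t=\frac{K_0}{K}, \tag{4}
$$

a private cache holds the fraction $(K_0/K)(t_p/K_0)=t_p/K$. Both memory constraints are met.

*Delivery Phase:* Call a $g_p$-subset $\mathcal G\subseteq\mathcal U_S$ a *group*. For each group, form the MAN message

$$
X_{S,\mathcal G}=\bigoplus_{U\in\mathcal G}W_{d_U,S,\mathcal G\setminus\{U\}},
$$

which is the *flip* of [7]. These messages have total length $\binom{K_0}{g_p}/\binom{K_0}{t_p}=R_0$ files. It suffices to convey each $X_{S,\mathcal G}$ to all users in $\mathcal G$.

Sending the messages directly gives the first bound of Theorem 2. For the second bound, apply Lemma 1 with $Y_{S,U}$ equal to the part of $W_{d_U,S}$ that user $U$ lacks, and with $Y_{S,J}$ empty for $|J|\ne r$.

For the third bound, fix a power of two $k\ge2$ and a rational number $\theta$ with $0<\theta\le1-e^{-\lambda/k}$. Take the code of Lemma 2 with $m=\lceil\log_2(4kg_p^2)\rceil$. For each information position, fix an ordered list of $4g_p^2$ disjoint recovery sets. For a given $S$, consider the following random experiment, which is used only to design the scheme.

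1. Each node $x$ receives a label $J_x\subseteq[\Lambda]\setminus S$. Every element enters every label independently with probability $\theta$.
2. For each information position and each of its listed recovery sets $A$, form $\bigcup_{x\in A}J_x$. If this union has at most $r$ elements, then $A$ *nominates* a user, chosen uniformly and independently among the users in $\mathcal U_S$ that contain the union.
3. A position with at least $g_p$ distinct nominees is *assigned* to the group formed by its first $g_p$ distinct nominees. Any other position is idle.

**Claim 1.** Each position is assigned with probability at least $1/2$, and all groups are equally likely to receive it.

*Proof:* Since $|A|\le k$, the size of the union in step 2 is binomial with mean at most

$$
(\Lambda-t)\big(1-(1-\theta)^k\big)\le(\Lambda-t)(1-e^{-\lambda})=r.
$$

By Fact 2, each recovery set nominates with probability at least $1/2$. The experiment is invariant under permutations of $[\Lambda]\setminus S$, so a nominee is uniform on $\mathcal U_S$.

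The recovery sets of one position are disjoint, so their outcomes are independent. Given which of them nominate, the nominees are thus independent and uniform. Their joint law is invariant under all permutations of $\mathcal U_S$, which proves the second assertion.

While fewer than $g_p$ distinct nominees have appeared, the next recovery set supplies a new one with probability at least

$$
\frac12\cdot\frac{K_0-g_p+1}{K_0}\ge\frac1{2g_p},
$$

where we used $(g_p-1)(K_0-g_p)\ge0$. Extend the list by further independent trials of the same kind. The expected number of trials needed to see $g_p$ distinct nominees is then at most $2g_p^2$. By Markov's inequality, $4g_p^2$ trials suffice with probability at least $1/2$. ∎

The experiment has finitely many outcomes, all of rational probability. List $L$ outcomes, with repetitions, so that their frequencies equal these probabilities. Use the same list for every $S$ by relabeling the caches, and take one copy of the code for each $S$ and each listed outcome.

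By Claim 1, all groups are assigned the same number of positions, and for each $S$ at least $L\nu/2$ positions are assigned. Choose the file size so that $X_{S,\mathcal G}$, read as a string over $\mathbb F_k$, exactly fills the positions assigned to $\mathcal G$. Fill the idle positions with zeros and encode every copy.

Let $Y_{S,J}$ be the concatenation of the contents of all nodes labeled $J$ in the copies belonging to $S$. Its length is

$$
|Y_{S,J}|=L\,2^m\alpha\;\theta^{|J|}(1-\theta)^{\Lambda-t-|J|} \tag{5}
$$

symbols. The server sends the broadcast of Lemma 1.

*Decodability:* Let $U\in\mathcal G$, and consider a position assigned to $\mathcal G$. Some recovery set $A$ of this position nominated $U$, so $J_x\subseteq U$ for every $x\in A$. By Lemma 1, $U$ obtains all nodes of $A$, and hence the symbol in that position.

Thus $U$ obtains $X_{S,\mathcal G}$. It cancels the other terms with its private cache and recovers $W_{d_U,S,\mathcal G\setminus\{U\}}$. This supplies every mini-subfile that $U$ lacks, for any demand vector.

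*Rate Characterization:* We have $\binom{\Lambda-t}{q}/\binom{t+q}{t}=\binom{\Lambda}{t+q}/\binom\Lambda t$. The binomial theorem then gives

$$
\sum_{q=0}^{\Lambda-t}\frac{\binom{\Lambda-t}{q}\theta^q(1-\theta)^{\Lambda-t-q}}{\binom{t+q}{t}}\le\frac1{\binom\Lambda t\theta^t}.
$$

By (5) and Lemma 1, the broadcast has at most $L2^m\alpha\,\theta^{-t}$ symbols. The MAN messages amount to $R_0$ files and occupy at least $\binom\Lambda tL\nu/2$ symbols. Therefore

$$
R\le\frac{2\cdot2^m\alpha}{\nu}\cdot\frac{R_0}{\binom\Lambda t\theta^t}\le\frac{4e^{2m/k}}{\binom\Lambda t\theta^t}\,R_0. \tag{6}
$$

Since $R^*_{UC}$ is an infimum, it satisfies (6) also at $\theta=1-e^{-\lambda/k}$, where $1/\theta\le1+k/\lambda$.

Let $k$ be the power of two in $[2\ell/t,\,4\ell/t)$. Then $k\ge2$, and

$$
\frac{2m}{k}\le\frac{6+2\log_2k}{k}+\frac{4\log_2g_p}{k}\le4+3t,
\qquad
\frac1{\binom\Lambda t\theta^t}\le\left(\frac{t+4\ell/\lambda}{\Lambda}\right)^t .
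$$

If $\mu<1$, these estimates give $R^*_{UC}\le4e^{4+3t}(4\mu)^tR_0\le(16e^7\mu)^tR_0$. If $\mu=1$, the third bound follows from the first. This proves Theorem 2. ∎

### B. Lower Bound

Fix any scheme with uncoded placement and rate $R$. For a library bit $\beta$, let $S_\beta$ be the set of access caches storing it. Let $\mathcal T_\beta$ be the set of users that are disjoint from $S_\beta$ and store it privately. For a uniformly random bit, the memory constraints give

$$
\mathbb E|S_\beta|\le t,\qquad \mathbb E|\mathcal T_\beta|\le t_p .
$$

Call $\beta$ *$(\tau_a,\tau_p)$-light* if $|S_\beta|\le\tau_a$ and $|\mathcal T_\beta|\le\tau_p$. Markov's inequality gives $\Pr(|S_\beta|\ge t+1)\le t/(t+1)$ and $\Pr(|S_\beta|>2t)\le1/2$. Applying it also to $|\mathcal T_\beta|$, we obtain

$$
\Pr\big(\beta\text{ is }(t,\,2(t+1)g_p)\text{-light}\big)\ge\frac1{2(t+1)},\qquad
\Pr\big(\beta\text{ is }(2t,\,4g_p)\text{-light}\big)\ge\frac14 . \tag{7}
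$$

**Lemma 3.**

(a) $R\ge(K_0-t_p)/K$.

(b) Suppose that at least a fraction $\phi$ of the bits are $(\tau_a,\tau_p)$-light, where $\tau_a$ is an integer and $\tau_p>0$. Let $v$ be an integer with $r\le v\le\Lambda-\tau_a$, and put

$$
y=\min\left\{\binom vr,\ \frac1{2\tau_p}\binom{\Lambda-\tau_a}{r}\right\},\qquad
\rho=\frac{\binom{\Lambda-\tau_a}{v}}{\binom\Lambda v}=\frac{\binom{\Lambda-v}{\tau_a}}{\binom{\Lambda}{\tau_a}} .
$$

If $y\ge1$, then $R\ge\phi\rho y/4$.

*Proof:* Take distinct demands and distinct users $U_1,\dots,U_h$. Let $\mathcal B_j$ be the set of bits of $W_{d_{U_j}}$ that are available to none of $U_1,\dots,U_j$.

User $U_j$ reads no bit of $\mathcal B_j,\dots,\mathcal B_h$. Given the broadcast and all bits outside $\bigcup_j\mathcal B_j$, we can therefore run the decoders in order and recover $\mathcal B_1,\dots,\mathcal B_h$. Hence $RB\ge\sum_j|\mathcal B_j|$. Averaging over all distinct demand vectors gives

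$$
R\ge\sum_{j=1}^h\Pr(\beta\text{ is available to none of }U_1,\dots,U_j). \tag{8}
$$

For (a), take $h=1$ and average over $U_1$. This gives

$$
KR\ge\mathbb E\binom{\Lambda-|S_\beta|}{r}-t_p .
$$

The sequence $j\mapsto\binom{\Lambda-j}{r}$ is non-increasing and convex on $\{0,\dots,\Lambda\}$. By Jensen's inequality, the expectation is at least $K_0$.

For (b), choose $h=\lfloor y\rfloor\ge y/2$ distinct $r$-subsets of $[v]$. Apply one uniformly random permutation of $[\Lambda]$ to all of them to obtain $U_1,\dots,U_h$.

Fix a light bit $\beta$. The image of $[v]$ avoids $S_\beta$ with probability at least $\rho$. Given this event, each $U_j$ is uniform among the $r$-subsets of $[\Lambda]\setminus S_\beta$. So the conditional probability that some $U_j$ lies in $\mathcal T_\beta$ is at most $h\tau_p/\binom{\Lambda-\tau_a}{r}\le1/2$. After averaging over the permutation, each term of (8) is at least $\phi\rho/2$. ∎

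*Proof of (2):* Put $c=\Lambda-t-r\ge1$, so that $e^\lambda=1+r/c$. Let

$$
j=\left\lfloor\min\left\{\frac c2,\ \frac{\ell}{2\lambda}\right\}\right\rfloor,\qquad v=\Lambda-t-j\ge r .
$$

For $0\le i<j$,

$$
\binom{\Lambda-t-i}{r}\Big/\binom{\Lambda-t-i-1}{r}=1+\frac r{c-i}\le1+\frac{2r}c\le e^{2\lambda}.
$$

Multiplying these inequalities gives

$$
\binom vr\ge e^{-2\lambda j}K_0\ge e^{-\ell}K_0=\frac{e^{-t}K_0}{g_p}. \tag{9}
$$

We next show that $t+j\ge\mu\Lambda/5$. Suppose first that $\ell/\lambda\le c$. Since $t\ge1$, we have $t+j\ge\max\{t,\ell/(2\lambda)\}$, and so $3(t+j)\ge t+\ell/\lambda\ge\mu\Lambda$.

Otherwise $j=\lfloor c/2\rfloor$, and $t+j\ge(t+c)/2$. There are two cases.

- If $c\ge r$, then $t+c\ge\Lambda/2$, so $t+j\ge\mu\Lambda/4$.
- If $c<r$, then $\lambda>\ln2$. Also $\ln g_p\le\ln\binom{\Lambda-t}{c}\le c(1+\lambda)$. Hence $\mu\Lambda\le(t+c)(1+1/\lambda)\le5(t+j)$.

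Now take $\tau_a=t$, $\tau_p=2(t+1)g_p$ and $\phi=1/(2(t+1))$, as allowed by (7). Then

$$
\rho=\binom{t+j}{t}\Big/\binom\Lambda t\ge\left(\frac{t+j}{e\Lambda}\right)^t\ge\left(\frac\mu{5e}\right)^t .
$$

If $K_0\ge4(t+1)g_p$, then $y\ge1$. By (9) and $4(t+1)\le8^t$, we also have $y\ge8^{-t}K_0/g_p\ge8^{-t}R_0$. Lemma 3(b) gives

$$
R\ge\frac{8^{-t}\rho R_0}{8(t+1)}\ge128^{-t}\rho R_0 .
$$

If $K_0<4(t+1)g_p$, note that $K_0/K\ge\rho$, by (4) and $v\ge r$. Lemma 3(a) then gives

$$
R\ge\frac{K_0-t_p}{K_0}\,\rho\ge\frac{\rho R_0}{4(t+1)}\ge128^{-t}\rho R_0 .
$$

In both cases (2) follows. ∎

*Proof of (3):* Let $t>r$ and $g=\max\{g_a,g_p\}$. We have

$$
\frac K{g_a}=\prod_{i=0}^{r-1}\frac{\Lambda-i}{t+r-i}\le\left(\frac\Lambda t\right)^r .
$$

If $t\ge\Lambda/8$, then $K\le8^rg$, and Lemma 3(a) gives (3).

Otherwise take $\tau_a=2t$, $\tau_p=4g_p$, $\phi=1/4$ and $v=\lfloor r\Lambda/(4t)\rfloor$. Then $r\le r\Lambda/(8t)\le v\le\Lambda/4\le\Lambda-\tau_a$. Put $\delta=8t/(3\Lambda)<1/3$. Since $2t/(\Lambda-i)\le\delta$ for $i<v$,

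$$
\rho\ge(1-\delta)^v\ge e^{-3\delta v/2}\ge e^{-r},\qquad \binom{\Lambda-2t}{r}\ge(1-\delta)^rK\ge2^{-r}K .
$$

Also $\binom vr\ge(\Lambda/(8t))^r\ge8^{-r}K/g_a$. It follows that $y\ge16^{-r}K/g$.

If $y<1$, then $K<16^rg$, and Lemma 3(a) gives (3). If $y\ge1$, then Lemma 3(b) gives $R\ge16^{-r-1}e^{-r}K/g$, which implies (3). This completes the proof of Theorem 3. ∎

### C. Proof of Theorem 1

For $t>r$, the first two bounds of Theorem 2 and the bound (3) give $\Gamma\le g^*\le(256e)^r\,\Gamma$.

Let $t\le r$. The third bound of Theorem 2 and the bound (2) give

$$
(16e^7)^{-t}\,g_p\,\mu^{-t}\le g^*\le(640e)^t\,g_p\,\mu^{-t}. \tag{10}
$$

It remains to compare $g_p\mu^{-t}$ with $\Gamma$. We have

$$
\frac{\lambda(\Lambda-t)}{r}=\frac{\lambda}{1-e^{-\lambda}}\in\left[\frac{1+\lambda}2,\ 1+\lambda\right].
$$

Since $t\le r\le\Lambda-t$, we also have $\Lambda\le2(\Lambda-t)$. So $\lambda\Lambda$ is within a factor $2$ of $r(1+\lambda)$. Consequently

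$$
\frac{t+\ell/\lambda}{\Lambda}=\frac{(1+\lambda)(t+\kappa)}{\lambda\Lambda}
$$

is within a factor $2$ of $(t+\kappa)/r$. Thus $\mu^{-t}$ is within a factor $2^t$ of

$$
\max\left\{1,\ \frac{(r/t)^t}{(1+\kappa/t)^t}\right\}.
$$

Finally, $(r/t)^t\le g_a\le(2er/t)^t$. Substituting these estimates into (10) proves the theorem. ∎

### D. One-Shot Delivery

We prove Theorem 4. Call a pair $(U,\beta)$ *separated* if $\beta$ is a $(t,2(t+1)g_p)$-light bit of $W_{d_U}$, and $U$ is disjoint from $S_\beta$ and from every member of $\mathcal T_\beta$. In a separated pair, $U$ needs $\beta$.

For a light bit, $S_\beta$ and the members of $\mathcal T_\beta$ cover at most $3(t+1)g_pr$ caches. A uniformly random user meets these caches with probability at most $3(t+1)g_pr^2/\Lambda\le1/2$. By (7) and averaging, some vector of distinct demands has at least $KB/(4(t+1))$ separated pairs.

Assign each separated pair to a transmitted XOR from which it is decoded. Let $(U_i,\beta_i)$, $i\in[n]$, be the pairs assigned to one XOR. The users $U_i$ are distinct, and $\beta_i$ is available to $U_j$ whenever $j\ne i$. So for $j\ne i$, either $U_j$ meets $S_{\beta_i}$ or $U_j\in\mathcal T_{\beta_i}$.

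Fix an access cache $x$. If two of these users, $U_i$ and $U_j$, both contain $x$, then separation rules out $U_j\in\mathcal T_{\beta_i}$. Since $x\notin S_{\beta_i}$, the set $U_j\setminus\{x\}$ must meet $S_{\beta_i}$. Apply Fact 3 to the pairs $(U_i\setminus\{x\},S_{\beta_i})$ with $x\in U_i$. It shows that at most $\binom{t+r-1}{t}\le g_a$ of the users contain $x$.

Every $U_j$ with $j\ne1$ lies in $\mathcal T_{\beta_1}$ or contains one of the at most $t$ caches of $S_{\beta_1}$. Hence

$$
n\le1+2(t+1)g_p+tg_a\le2(t+1)(g_a+g_p).
$$

It follows that $R\ge K/\big(8(t+1)^2(g_a+g_p)\big)$. Since $K_0-t_p\le K$, this proves Theorem 4. ∎

## V. Comparisons

The examples in [7] all have $t_a=1$. In this case Theorem 1 gives, for every system satisfying (1) and with absolute constants,

$$
R^*_{UC}=\Theta\!\left(\frac{\binom{\Lambda-1}{r}-t_p}{t_p+1}\,\min\left\{1,\ \frac{1+\kappa}{r}\right\}\right).
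$$

The table shows the optimal coding gains for $t_a=1$, $r\to\infty$ and $\Lambda\ge12g_pr^2$. The one-shot column follows from Theorem 4 and the first two schemes of Theorem 2, which are one-shot.

| $t_p$ | Best one-shot delivery | Best delivery |
|---|---|---|
| constant | $\Theta(r)$ | $\Theta(r)$ |
| $r$ | $\Theta(r)$ | $\Theta(r^2/\log r)$ |
| $\lfloor2^{\sqrt r}\rfloor$ | $\Theta(t_p)$ | $\Theta(t_p\sqrt r)$ |
| $2^r$ | $\Theta(t_p)$ | $\Theta(t_p)$ |

More generally, fix $t_a$, let $t_p=r^{t_a}$, and take $\Lambda$ as in Theorem 4. Under uncoded placement, the best one-shot rate then exceeds the rate of our scheme by a factor $\Theta\big((r/\log r)^{t_a}\big)$.

On the converse side, the index coding bounds of [6], [7] are proved for one placement, whereas Theorem 3 holds for every uncoded placement. The MAN-based lower bound of [6] also holds for every uncoded placement, but it never exceeds $\Lambda/(rt_a)$. For fixed $r$, $t_a$ and $t_p$, the optimal rate is $\Theta(\Lambda^r)$.

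## VI. Conclusions

For $N\ge K$ and integer $t_a,t_p$, we determined the optimal CMAP rate under uncoded placement within a factor $C^{\min\{t_a,r\}}$. The placement of Singh, Mahesh and Rajan is therefore order optimal among uncoded placements whenever $t_a$ or $r$ is bounded. For bounded $t_a$, the access and private gains multiply up to a polylogarithmic loss, and in large networks one-shot delivery can only add them.

Three limitations remain. The gap is not constant when $t_a$ and $r$ both grow. The lower bound does not cover coded placement. Finally, the constants and the subpacketization of the scheme are large, so the result describes the fundamental limit and does not yield a practical scheme for small networks.
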